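# NECESSARY AND SUFFICIENT CONDITIONS FOR APPROXIMATION TO BAYES RISK IN SEQUENCES OF BOUNDED GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper determines the bounded games in whose repeated play a randomizing player II can keep his average risk below the Bayes envelope plus $o(1)$, uniformly in player I's moves. The main result is that only three things can prevent this. The bias of the envelope at the empirical distribution of a random sample may fail to vanish uniformly. The sets of nearly Bayes responses may lack a finite intersection property. Or the game may contain, to every depth, approximate copies of one fixed pattern, that of guessing a branch of the binary tree.

When player II's set of risk functions is closed, we also bound the minimax rate in terms of the rates forced by two simple opponents, a random sampler and a coin tosser. If both of these rates are polynomial, the minimax rate is at most $\exp(-c\sqrt{\log n})$. An example shows that only the constant $c$ can be improved.

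We use the notation of Gilliland [10]. Player I chooses $\epsilon$ from an arbitrary set $M$, and player II chooses a loss function $\sigma\in N^*$. The value of $\sigma$ at $\epsilon$ is $\epsilon\sigma$, and its integral under a measure $w$ is $w\sigma$. Our standing assumption is

(A) $\quad N^*$ is a non-empty convex set of functions from $M$ to $[0,1]$.

Thus $N^*$ consists of the risk functions of all randomized moves allowed to player II. Every measure on $M$ in this paper has finite support, so no question of measurability arises. A probability measure on $M$ is called a *mixed move*. The Bayes envelope $R(w)=\inf\{w\sigma\mid\sigma\in N^*\}$ is positively homogeneous and superadditive, hence concave.

A sequence strategy $\boldsymbol\sigma$ chooses $\sigma_i\in N^*$ as a function of $\epsilon_1,\cdots,\epsilon_{i-1}$. With $G_n$ the empirical distribution of $\epsilon_1,\cdots,\epsilon_n$, put

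$$v_n=\inf_{\boldsymbol\sigma}\sup_{\boldsymbol\epsilon}\Big\{n^{-1}\sum_1^n\epsilon_i\sigma_i-R(G_n)\Big\}.$$

Constant sequences show that $v_n\ge0$. Restarting a strategy every $m$ stages and using superadditivity gives

$$v_n\le v_m+m/n,\tag{1}$$

so $v_n\to\inf_m v_m$. We call the game *approximable* if this limit is zero. Section 4 shows that a single strategy, with $\sigma_i$ depending only on $i$ and $G_{i-1}$, then serves for all $n$. The bounds in [10] are two-sided; we consider only the excess of risk over the envelope.

The envelope was proposed as a standard by Robbins [17], and Hannan [11] proved approximability for finite $M$. Gilliland [10] treated totally bounded $M$, and countable $M$ with losses bounded in $l_1$. He also observed that approximability forces $E\,R(G_n)\to R(G)$ under random sampling from $G$. Theorem 1 says exactly what must be added to this consequence to obtain a converse.

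Binary trees are known to characterize binary classification [12], [3] and regression with absolute loss [15]. The condition of [15] is sufficient in general games but not necessary, since adjoining the zero loss function makes any game approximable. For general compact convex games, Abernethy, Agarwal, Bartlett and Rakhlin [1] express $v_n$ as a supremum over all stochastic processes. For proper losses on $K$ outcomes, Frongillo, Luo, Mehta and Schneider [9] show that random sampling determines $v_n$ within a factor $O(K\log n)$.

The closest result is that of Raman, Subedi and Tewari [16]. They characterize online learnability for all bounded losses by a dimension whose trees have, at each node, one edge for every randomized move of the learner. Our contribution is to separate the possible causes of failure and to reduce the one peculiar to sequences in closed games to a single binary pattern.

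That pattern is an approximate form of the property $\mathrm{SOP}_2$ of Džamonja and Shelah [8], and Theorem 1 is analogous to Shelah's dichotomy for unstable theories [19]. Combining conjunctions with a Ramsey theorem for trees is a device from model theory; see Chernikov and Ramsey [4]. Other borrowed ideas are credited where they are used.

**2. The main result.** For a mixed move $p$ and a set $C$ of mixed moves, define

$$\Delta(p,\sigma)=p\sigma-R(p),\qquad \rho(C)=\inf_\sigma\sup_{p\in C}\Delta(p,\sigma),$$

with $\rho(\emptyset)=0$. Thus $\rho(C)$ is small when one $\sigma$ is nearly Bayes against every member of $C$. For mixed moves $q_1,\cdots,q_s$ with average $\bar q$, put

$$J(q_1,\cdots,q_s)=R(\bar q)-s^{-1}\sum_1^sR(q_i)\ge0.$$

For every $\sigma$,

$$s^{-1}\sum_1^s\Delta(q_i,\sigma)=\Delta(\bar q,\sigma)+J(q_1,\cdots,q_s).\tag{2}$$

Since $\Delta\ge 0$ and $\inf_\sigma\Delta(\bar q,\sigma)=0$, it follows that

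$$J(q_1,\cdots,q_s)\le\rho(\{q_1,\cdots,q_s\})\le sJ(q_1,\cdots,q_s).\tag{3}$$

For words $u,w$, we write $u\preceq w$ if $u$ is a prefix of $w$. The length of $w$ is $|w|$, and its prefix of length $i$ is $w|i$. Two words are *incomparable* if neither is a prefix of the other.

A *$(\gamma,\eta)$-tree of depth $d$* is a family of mixed moves $p_u$, indexed by the non-empty binary words of length at most $d$, such that

$$\rho(\{p_u\mid u\preceq\omega\})\le\eta\quad\text{for every }\omega\in\{0,1\}^d,$$

$$\rho(\{p_u,p_w\})\ge\gamma\quad\text{whenever $u$ and $w$ are incomparable.}$$

Finally, let $b_k=\sup_G\{R(G)-E\,R(G_k)\}$, where $G_k$ is the empirical distribution of $k$ independent draws from the mixed move $G$. Our conditions are the following.

(B1) $\quad b_k\to0$ as $k\to\infty$.

(B2) $\quad$For each $\gamma>0$ there is an $\eta>0$ such that $\rho(C)<\gamma$ whenever $\rho(F)<\eta$ for all finite $F\subset C$.

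(B3) $\quad$For each $\gamma>0$ there are $\eta>0$ and $d$ such that no $(\gamma,\eta)$-tree of depth $d$ exists.

We first show that they are necessary. Under random sampling from $G$, every strategy has $E(\epsilon_i\sigma_i)\ge R(G)$. Hence $b_n\le v_n$, which gives (B1).

Next, the bound $v_n$ remains valid when player I makes and reveals mixed moves. Given $\boldsymbol\sigma$, let $\bar\sigma_i(p_1,\cdots,p_{i-1})$ be the expectation of $\sigma_i$ when the $\epsilon_j$ are drawn independently from the $p_j$. Then $\bar\sigma_i\in N^*$, $p_i\bar\sigma_i=E(\epsilon_i\sigma_i)$, and $E\,R(G_n)\le R(\bar p)$. So for each $\delta>0$ there is a strategy with

$$n^{-1}\sum_1^np_i\bar\sigma_i-R(\bar p)=n^{-1}\sum_1^n\Delta(p_i,\bar\sigma_i)-J(p_1,\cdots,p_n)\le v_n+\delta\tag{4}$$

for all $p_1,\cdots,p_n$.

Suppose that $\rho(C)\ge\gamma$ while all finite subsets of $C$ have $\rho<\eta$. Choosing $p_i\in C$ successively with $\Delta(p_i,\bar\sigma_i)\ge\gamma-\delta$, we obtain $v_n\ge\gamma-\eta$ from (3) and (4). In a $(\gamma,\eta)$-tree of depth $n$, player I can always pass to a child with $\Delta(p_i,\bar\sigma_i)\ge\gamma$, and again $v_n\ge\gamma-\eta$. An approximable game therefore satisfies (B2) and (B3) with $\eta=\gamma/2$.

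**THEOREM 1.** *A game satisfying* (A) *is approximable if and only if it satisfies* (B1), (B2) *and* (B3).

**PROOF.** It remains to prove sufficiency. Assume the three conditions, and suppose that $v=\inf v_n>0$. We first construct deep trees with a fixed number $k$ of children at each node. The children will have no common nearly Bayes response, although any two of them may have one. We then use (B3) to place arbitrarily many such trees side by side, which will contradict (B1).

Fix $\eta>0$. Call a finite set $S$ of mixed moves *$0$-extendable* if $\rho(S)\le\eta$, and *$(h+1)$-extendable* if

$$\rho(\{p\mid S\cup\{p\}\text{ is $h$-extendable}\})\ge v/2.$$

The recursion is of the kind used in [12] and [16]. The averaging over block lengths below follows [7], [5] and [14].

**LEMMA 1.** *For every $\eta>0$ and every $h$, the empty set is $h$-extendable.*

**PROOF.** Suppose it is not. We describe a rule for playing against a sequence of mixed moves. Call a stage a *mistake* if $\Delta(p,\sigma)\ge v/2$ there. After $i$ mistakes, let $S$ be the set of moves on which they were made. The rule maintains that $S$ is not $(h-i)$-extendable.

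If $i<h$, it chooses $\sigma$ with $\Delta(p,\sigma)<v/2$ for every $p$ such that $S\cup\{p\}$ is $(h-i-1)$-extendable. This is possible by the definition, and a further mistake preserves the stated property. If $i=h$, then $\rho(S)>\eta$, and the rule plays arbitrarily. So it makes fewer than $h$ mistakes on any sequence whose set of moves has $\rho\le\eta$. By (3), on every sequence $p_1,\cdots,p_L$,

$$L^{-1}\sum_1^L\Delta(p_i,\sigma_i)\le \frac v2+\frac hL+\frac L\eta\,J(p_1,\cdots,p_L).\tag{5}$$

Let $n=L^t$. For $0\le j\le t$, divide the stages into consecutive blocks of length $L^j$, and let $f_j$ be the average of $R$ at the empirical distributions of these blocks. By concavity,

$$0\le f_0\le\cdots\le f_t=R(G_n)\le1.$$

For $j<t$, strategy $j$ restarts the rule in each block of length $L^{j+1}$. It plays a constant $\sigma$ on each of the $L$ sub-blocks and treats their empirical distributions as mixed moves. The average of $J$ over the long blocks is $f_{j+1}-f_j$. By (5), the average loss of strategy $j$ is at most

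$$f_j+\frac v2+\frac hL+\frac L\eta(f_{j+1}-f_j).$$

The mean of these $t$ strategies is a strategy, by (A). Hence $v_n\le v/2+h/L+L/(\eta t)$. This is less than $v$ if first $L$ and then $t$ is large, a contradiction. ∎

By (B2) there is a $\theta>0$ such that every $C$ with $\rho(C)\ge v/2$ has a finite subset $F$ with $\rho(F)\ge2\theta$. By (B1) there is a $k\ge2$ with $b_k<\theta$. These two constants are now fixed.

A *$k$-tree of height $h$* is a family of mixed moves $q_u$, indexed by the non-empty words of length at most $h$ over $\{1,\cdots,k\}$, such that

$$J(q_{u1},\cdots,q_{uk})\ge\theta\qquad\text{for }0\le|u|<h.$$

A *branch* is the list of $h$ moves along a word of length $h$. Let $P(r)$ be the following assertion.

$P(r)$: *For every $\eta>0$ and every $h$ there are $r$ $k$-trees of height $h$ such that, however one branch is chosen from each, the union of the chosen branches has $\rho\le\eta$.*

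We need one sampling inequality. Let $q_1,\cdots,q_k$ be independent and identically distributed random mixed moves, with finitely many values and mean $G$. Drawing one point from each $q_i$ produces a random sample from $G$. Concavity gives $E\,R(\bar q)\ge E\,R(G_k)$, so

$$E\,J(q_1,\cdots,q_k)\ge R(G)-E\,R(q_1)-b_k.\tag{6}$$

**LEMMA 2.** *$P(1)$ holds.*

**PROOF.** Let $\rho(C)\ge v/2$, and take a finite $F\subset C$ with $\rho(F)\ge2\theta$. The vectors $(\Delta(p,\sigma))_{p\in F}$ form a bounded convex set. By the minimax theorem there is a distribution $\pi$ on $F$ with

$$R\Big(\sum\pi(p)p\Big)-\sum\pi(p)R(p)=\inf_\sigma\sum\pi(p)\Delta(p,\sigma)\ge2\theta.$$

Sampling from $\pi$ in (6), we find $q_1,\cdots,q_k\in C$ with $J(q_1,\cdots,q_k)\ge\theta$.

Consequently, every $(h+1)$-extendable set $S$ has $k$ extensions $S\cup\{q_i\}$ that are $h$-extendable, with $J(q_1,\cdots,q_k)\ge\theta$. Start from the empty set, as Lemma 1 permits, and iterate. Every branch obtained is $0$-extendable. ∎

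Let $\Lambda$ be a finite alphabet containing two letters called $0$ and $1$, and let $\Lambda^{<a}$ be the set of words of length less than $a$. A map $\phi:\Lambda^{<a}\to\Lambda^{<H}$ is a *strong embedding* if $|\phi(u)|$ depends only on $|u|$, and $\phi(u)\alpha\preceq\phi(u\alpha)$ whenever $\alpha\in\Lambda$ and $u\alpha\in\Lambda^{<a}$. We use the finite form of Milliken's theorem [13]:

*Given $\Lambda$, integers $a\le a'$ and a finite set of colors, there is an $H$ with the following property. For every coloring of the strong embeddings $\Lambda^{<a}\to\Lambda^{<H}$, there is a strong embedding $\phi:\Lambda^{<a'}\to\Lambda^{<H}$ such that $\phi\circ\psi$ has the same color for all strong embeddings $\psi:\Lambda^{<a}\to\Lambda^{<a'}$.*

**LEMMA 3.** *Given $\Lambda$, $d$ and a finite set of colors, there is an $H$ such that every coloring $\chi$ of $\Lambda^{<H}\times\Lambda^{<H}$ has a color $\kappa$ with the following property. For all $\alpha,\beta\in\Lambda$ there are words $x_w,y_w\in\Lambda^{<H}$, indexed by the binary words of length at most $d$, such that*

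(i) *$x_w\alpha\preceq y_w$, and $y_w\beta\preceq x_{w'}$ whenever $w$ is a proper prefix of $w'$;*

(ii) *$\chi(x_w,y_{w'})=\kappa$ whenever $u0\preceq w$ and $u1\preceq w'$ for some $u$.*

The color is fixed before $\alpha$ and $\beta$ are chosen. This order is needed in Lemma 4.

**PROOF.** Apply Milliken's theorem with $a=3$ and $a'=3\cdot2^{d+1}$, giving an embedding $\psi$ the color $\chi(\psi(0),\psi(10))$. Let $\phi$ and $\kappa$ be the resulting embedding and color.

Suppose that $x,y\in\Lambda^{<a'}$ have the form

$$x=z\,0\,x',\qquad y=z\,1\,y'\,0\,y'',\qquad |x'|=|y'|.\tag{7}$$

Define $\psi(\emptyset)=z$, $\psi(1)=z1y'$, $\psi(\lambda)=z\lambda x'$ for letters $\lambda\ne1$, and $\psi(\lambda\mu)=\psi(\lambda)\mu y''$. This is a strong embedding with $\psi(0)=x$ and $\psi(10)=y$. Hence $\chi(\phi(x),\phi(y))=\kappa$.

Number the binary words of length at most $d$ by $i(w)=0,1,\cdots$ in lexicographic order, with each word preceding its extensions. Assign to $w$ the positions $3i(w)+1$, $3i(w)+2$, $3i(w)+3$. Define a word $\xi_w$ of length $3i(w)$ as follows. For each proper prefix $u$ of $w$, the three positions of $u$ carry $\alpha$, $\beta$ and the digit following $u$ in $w$. All other positions carry $0$.

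Put $x_w=\phi(\xi_w)$ and $y_w=\phi(\xi_w\alpha)$. If $w$ is a proper prefix of $w'$, then $\xi_w\alpha\beta\preceq\xi_{w'}$. This gives (i).

If $u0\preceq w$ and $u1\preceq w'$, then $\xi_w$ begins with $\xi_u\alpha\beta0$ and $\xi_{w'}$ begins with $\xi_u\alpha\beta1$. Moreover, $\xi_{w'}$ is longer than $\xi_w$. It carries $0$ in position $|\xi_w|+1$, because $w$ is not a prefix of $w'$. Thus $(\xi_w,\xi_{w'}\alpha)$ has the form (7), which gives (ii). ∎

**LEMMA 4.** *$P(r)$ implies $P(r+1)$.*

**PROOF.** Let a height $h\ge 1$ and a tolerance $\eta'>0$ be prescribed for $P(r+1)$. Put $s=(r+1)h$ and $\gamma=\eta'/(2s)$. By (B3), choose $0<\eta\le\gamma$ and $d$ such that no $(\gamma,\eta)$-tree of depth $d$ exists. Let $\Lambda=\{1,\cdots,k\}^h$, with two of its letters named $0$ and $1$. Take $H$ from Lemma 3 for the color set $\Lambda^{r+1}$.

By $P(r)$, take $r$ $k$-trees of height $hH$ with tolerance $\eta$. Truncate the first $r-1$ to height $h$, and call them $T_1,\cdots,T_{r-1}$. A word $x\in\Lambda^{<H}$ designates a node at level $h|x|$ of the last tree. Let $T(x)$ be the $k$-tree of height $h$ formed by the next $h$ levels of its descendants. The branches of $T(x)$ are indexed by letters $\alpha\in\Lambda$; call them $Q(x,\alpha)$.

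If $T_1,\cdots,T_{r-1},T(x),T(y)$ meet the tolerance $\eta'$ for some pair $(x,y)$, we are done. Otherwise, for each pair there are a list $Q_0$, made of one branch from each of $T_1,\cdots,T_{r-1}$, and letters $\alpha,\beta$ such that

$$\rho\big(Q_0\cup Q(x,\alpha)\cup Q(y,\beta)\big)>\eta'.\tag{8}$$

Color $(x,y)$ by the $r+1$ letters naming these branches. Let $\kappa=(Q_0,\alpha,\beta)$ be the color supplied by Lemma 3, and take the words $x_w,y_w$ belonging to these same $\alpha,\beta$. Define $p_w$ to be the average of the $s$ moves in the lists

$$Q_0,\qquad Q(x_w,\alpha),\qquad Q(y_w,\beta).$$

We show that the $p_w$ with $w$ non-empty form a $(\gamma,\eta)$-tree, which is a contradiction.

Fix $\omega\in\{0,1\}^d$. By (i), all the lists $Q(x_w,\alpha)$ and $Q(y_w,\beta)$ with $w\preceq\omega$ lie on one branch of the last tree. Their union with $Q_0$ therefore has $\rho\le\eta$. By (2), $\Delta(p_w,\sigma)$ is at most the largest value of $\Delta(q,\sigma)$ among the constituents $q$ of $p_w$. Hence $\rho(\{p_w\mid w\preceq\omega\})\le\eta$. By (3), the constituents of each $p_w$ also have $J\le\eta$.

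Now let $u0\preceq w$ and $u1\preceq w'$. Suppose that some $\sigma$ has $\Delta(p_w,\sigma)<\gamma$ and $\Delta(p_{w'},\sigma)<\gamma$. By (2), every constituent $q$ of either move satisfies

$$\Delta(q,\sigma)\le s(\gamma+\eta)\le\eta'.$$

By (ii), this contradicts (8) for the pair $(x_w,y_{w'})$. Hence $\rho(\{p_w,p_{w'}\})\ge\gamma$. ∎

We can now finish the proof of the theorem. By Lemmas 2 and 4, $P(r)$ holds for every $r$. Taking $h=1$, we obtain mixed moves $q_{ia}$, $1\le i\le r$, $1\le a\le k$. Each row has $J\ge\theta$, and any selection of at most one move from each row has $\rho\le\eta$.

Let $G$ be the average of all the $q_{ia}$. By concavity, $R(G)$ exceeds the average of the $R(q_{ia})$ by at least $\theta$. Draw $k$ entries of the array independently and uniformly. By (6), $E\,J\ge\theta-b_k$.

On the other hand, the entries lie in distinct rows with probability at least $1-k^2/r$, and then $J\le\eta$ by (3). Thus

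$$0<\theta-b_k\le\eta+k^2/r.$$

This is false for small $\eta$ and large $r$, and the theorem is proved. ∎

We call $N^*$ *closed* if it is closed, hence compact, in the product topology of $[0,1]^M$. In that case the sets $\{\sigma\mid\Delta(p,\sigma)\le\eta\}$ are compact, and (B2) holds with $\eta=\gamma/2$. The theorem then identifies the whole difference between the empirical Bayes problem and the sequence problem.

**COROLLARY 1.** *Assume* (A) *with $N^*$ closed. Suppose there are rules $\sigma^{(m)}$, based on $m$ independent draws from $G$, for which*

$$e_m=\sup_G\{E(G\sigma^{(m)})-R(G)\}\to0.$$

*Then exactly one of the following holds: the game is approximable, or there is a $\gamma>0$ such that $(\gamma,\eta)$-trees of every depth exist for every $\eta>0$.*

**PROOF.** We verify (B1) by the resampling argument of [18]. Draw a sample of size $k\ge m$ from $G$, and apply $\sigma^{(m)}$ to $m$ of its terms chosen with replacement. The resulting $\sigma$ has $E(G_k\sigma)\le E\,R(G_k)+e_m$. Given the chosen indices, at least $k-m$ terms are independent of $\sigma$, so $E(G_k\sigma)\ge R(G)-m/k$. Hence $b_k\le e_m+m/k$, and Theorem 1 applies. ∎

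**EXAMPLE.** In the *tree game*, player I names a finite binary word. Player II names an infinite binary sequence, according to any probability distribution. He loses $0$ if the word is a prefix of his sequence and $1$ otherwise. A closely related example appears in [2].

Here $N^*$ is closed. For a class $\mathcal C$ of sets with Vapnik–Chervonenkis dimension $V\ge1$, one has

$$E\sup_{S\in\mathcal C}|G_k(S)-G(S)|\le C_0\sqrt{V/k},\tag{9}$$

with $C_0$ an absolute constant ([6], Chapters 3 and 4). The prefix sets of infinite sequences have $V=1$, so playing Bayes against the sample solves the empirical Bayes problem. But the pure moves $p_u=u$ form $(\frac12,0)$-trees of every depth, and the game is not approximable. Corollary 1 says that every such failure in a closed game contains this pattern, with a fixed gap and arbitrarily small tolerance.

**3. Rates in games with closed $N^*$.** The Ramsey argument gives poor numerical bounds. We now obtain explicit bounds by a different method.

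A *coin tosser* displays two mixed moves at each stage and selects one by a fair coin. The average regret he can force in $d$ stages is

$$c_d=\sup E\Big\{d^{-1}\sum_1^dR(\bar p_{\omega|(i-1)})-R\Big(d^{-1}\sum_1^dp_{\omega|i}\Big)\Big\}.\tag{10}$$

Here $\bar p_u=\frac12(p_{u0}+p_{u1})$, the word $\omega$ is uniform on $\{0,1\}^d$, and the supremum is over all families of mixed moves $p_u$.

**THEOREM 2.** *Assume* (A) *with $N^*$ closed. Then $v_n\ge\max\{b_n,c_n\}$, and for all positive integers $n,d,j,k$,*

$$v_n\le j\,c_d+b_k+k\,2^{-j-1}+d^j/n.\tag{11}$$

**PROOF.** We already know that $v_n\ge b_n$. Applying (4) along a random branch gives $v_n\ge c_n$.

A *process of length $n$ and width $r$* consists of a finite probability space, a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_n$ with $\mathcal F_0$ trivial, and random mixed moves $X_1,\cdots,X_n$. Each $X_i$ is the empirical distribution of $r$ pure moves that are $\mathcal F_i$-measurable and conditionally independent given $\mathcal F_{i-1}$. Put $P_i=E(X_i\mid\mathcal F_{i-1})$, and let

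$$U(n,r)=\sup E\Big\{n^{-1}\sum_1^nR(P_i)-R\Big(n^{-1}\sum_1^nX_i\Big)\Big\},$$

the supremum being over all such processes.

As in [1], $v_n\le U(n,1)$. Indeed, regret is affine in the strategy, and against a known law on sequences the infimum of expected total loss is $E\sum R(P_i)$. The minimax theorem therefore gives, for each finite set of sequences and each $\delta>0$, a strategy with average regret at most $U(n,1)+\delta$ on that set. The strategies form a product of copies of the compact set $N^*$, and the regret on each sequence is continuous. Hence one strategy meets this bound on all sequences.

The main step trades length for width:

$$U(dn,r)\le c_d+U(n,2r).\tag{12}$$

Take a process of length $dn$ and width $r$. Divide it into $d$ blocks of length $n$, and let $Y_l$ be the average of the $X_i$ in block $l$. Given $\mathcal F_{(l-1)n}$, run that block a second time, independently, and mark the second run by primes.

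First, grow a random binary tree whose nodes at level $l$ carry atoms of $\mathcal F_{ln}$. The two children of a node are independent runs of the next block. Label each child with its block average. Along a uniformly chosen branch, the labels have the law of $(Y_1,\cdots,Y_d)$, and the sibling at each level is an independent second run. Each realized tree is admissible in (10), so

$$E\Big\{d^{-1}\sum_1^dR\big(\tfrac12(Y_l+Y_l')\big)-R\Big(d^{-1}\sum_1^dY_l\Big)\Big\}\le c_d.\tag{13}$$

Second, condition on an atom of $\mathcal F_{(l-1)n}$. In the product filtration of the two runs, the moves $\frac12(X_i+X_i')$ form a process of length $n$ and width $2r$. Its conditional means are $\frac12(P_i+P_i')$. By concavity and the symmetry of the runs,

$$E\Big\{n^{-1}\sum_{i\in\text{block }l}R(P_i)-R\big(\tfrac12(Y_l+Y_l')\big)\Big\}\le U(n,2r).$$

Averaging over $l$ and adding (13) proves (12).

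It remains to bound $U(1,r)$. Let $X$ be the empirical distribution of $r$ independent moves, and put $G=EX$. Choose $k$ of these moves with replacement, and let $Z$ be their empirical distribution. By concavity, $E\,R(X)\ge E\,R(Z)$.

Replace each term whose index has already been chosen by a fresh draw from the law belonging to that index. The result is a random sample from $G$. The expected fraction of terms replaced is at most $k/(2r)$, and $R$ changes by at most the fraction replaced. Thus

$$U(1,r)\le b_k+k/(2r).$$

Applying (12) $j$ times gives $v_{d^j}\le jc_d+b_k+k2^{-j-1}$, and (11) follows from (1). ∎

**COROLLARY 2.** *Under the assumptions of Theorem* 2, *the game is approximable if and only if $b_n\to0$ and $c_n\to0$. If both are $O(n^{-\alpha})$ for some $\alpha>0$, then for some $c>0$ and all large $n$,*

$$v_n\le\exp(-c\sqrt{\log n}).\tag{14}$$

**PROOF.** For the first assertion, choose $k,j,d,n$ large, in that order. For the second, take $k=d=2^i$ and $j=2i$, where $i$ is the largest integer with $2^{3i^2}\le n$. ∎

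One might expect a polynomial rate in (14). The next result shows that the form of (14) is correct, even for the totally bounded games of [10]. The distance between moves there is $\sup_\sigma|\epsilon\sigma-\epsilon'\sigma|$.

**THEOREM 3.** *There is a game satisfying* (A), *with $N^*$ closed and $M$ countable and totally bounded, for which*

$$b_n=O(n^{-1/2}),\qquad c_n=O\big((n^{-1}\log n)^{1/2}\big),\qquad v_n\ge\tfrac18\,4^{-\sqrt{\log_2n}}\quad\text{for all }n.$$

**PROOF.** For $j\ge1$, put $D=2^j$ and $n_j=D^j$. Let $M_j$ be the set of words of length at most $n_j$ over an alphabet of $2D$ letters.

A *bush* is a family of words $x_w\in M_j$, indexed by the binary words $w$ with $0\le|w|\le j$. For $|w|<j$ we require that $x_{w0}$ and $x_{w1}$ extend $x_w$ by at most $D^{j-|w|-1}$ letters, possibly by none. A bush *covers* the prefixes of its words, so the covered set is a union of $D$ chains. Its loss is $0$ on covered words and $1$ on the rest of $M_j$.

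Let $N_j^*$ be the convex hull of these loss functions, and let $R_j$ be its envelope. Take $M$ to be the disjoint union of the $M_j$. Take $N^*$ to be the set of functions whose restriction to each $M_j$ lies in $4^{-j}N_j^*$. This set is convex and closed. The space $M$ is totally bounded, since each $M_j$ is finite and carries losses at most $4^{-j}$. Writing $R_j(p)$ for $R_j$ at the restriction of $p$ to $M_j$, we have

$$R(p)=\sum_j4^{-j}R_j(p).\tag{15}$$

For the lower bound, take the least $j\ge1$ with $n\le n_j=2^{j^2}$. Player I draws a uniform word of length $n$ and plays its successive non-empty prefixes. A bush covers at most $D$ of the $2D$ possible next moves, so the expected loss at each stage is at least $\frac124^{-j}$. One bush covers the entire sequence, so $R(G_n)=0$. Since $j\le1+\sqrt{\log_2n}$, the bound on $v_n$ follows.

Covered sets are closed under taking prefixes. Any set shattered by them therefore consists of incomparable words, and so has at most $D$ elements. By (9) and (15),

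$$b_n\le C_0\sum_j4^{-j}\sqrt{2^j/n}=O(n^{-1/2}).$$

For $c_n$ we need the following lemma. Its proof adapts the construction of experts in [3].

**LEMMA 5.** *For every family $p_u$, the expectation in* (10), *with $R_j$ in place of $R$, is at most $C_1\,jD^{3/2}\sqrt{d^{-1}\log(2d)}$, where $C_1$ is an absolute constant.*

**PROOF.** Restrict all the $p_u$ to $M_j$. Fix a branch $\omega$ and a bush $x$.

Call a word *heavy at time $i$* if it is empty, or if the set of words having it as a prefix has mass at least $1/d$ under one of $p_{\omega|1},\cdots,p_{\omega|i}$. The heavy words are closed under taking prefixes and are determined by $\omega|i$. There are at most $1+d^2n_j$ of them.

Let $x_w^i$ be the longest prefix of $x_w$ that is heavy at time $i$. Then $x^i$ is a bush. On each of the $D$ chains of $x$, the words that are not heavy have total $p_{\omega|i}$-mass less than $1/d$. Hence the loss of $x^i$ against $p_{\omega|i}$ exceeds that of $x$ by at most $D/d$.

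Call an index $w$ *finished* at time $i$ if $x_w^i=x_w$. Call it *open* if it is unfinished and all its proper prefixes are finished. Open indices are pairwise incomparable. If $w$ is unfinished and $w\preceq w'$, then $x_{w'}^i=x_w^i$. The *state* at time $i$ consists of $x^i$ and the set of finished indices.

An *enlargement* of a state is obtained by extending the word of each open index $w$, within $M_j$, by at most $D^{j-|w|-1}$ letters. It covers what the state covers, together with the prefixes of the extended words. When $|w|=j$, no letter may be added.

Any two enlargements of one state are covered by a single bush. For each open $w$ with $|w|<j$, assign the first extended word to $w0$ and all its extensions, and assign the second to $w1$ and all its extensions. Leave the other words unchanged.

Define *revision times* as follows. Time $0$ is one. After a revision at $\tau$, the next occurs at the first $i>\tau$ for which some index $w$ open at $\tau$ is either finished at $i$ or satisfies

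$$|x_w^i|-|x_w^\tau|>D^{j-|w|-1}.$$

At all times before this next revision, $x^i$ covers the same set as some enlargement of the state at $\tau$.

Once $w$ is open, its word can grow by at most $D^{j-|w|}$ letters in all. So $w$ causes at most $D-1$ revisions by growth and at most one by finishing. There are fewer than $2D$ indices, and hence at most $2D^2$ revisions, including the initial one.

A *plan* is a list of at most $2D^2$ records with increasing times. A record specifies a time $\tau\in\{0,\cdots,d\}$ and, for each index $w$, a bit and a positive integer at most $1+d^2n_j$. Given $\omega|\tau$, the integers name heavy words in a fixed ordering, and the bits name the finished indices. The number $W$ of plans satisfies

$$W\le\big[1+(d+1)(2+2d^2n_j)^{2D}\big]^{2D^2},\qquad \log W=O\big(j^2D^3\log(2d)\big).$$

A plan $e$ chooses a loss function $\sigma_i^e$ from $u=\omega|(i-1)$. It reads its last record with time at most $i-1$. If there is none, or if the record does not describe the state of some bush, it plays a fixed bush. Otherwise it selects an enlargement covering the greatest $p_{u0}$-mass and an enlargement covering the greatest $p_{u1}$-mass. It plays a bush covering both.

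For the given $\omega$, take $x$ to be Bayes against $\sum p_{\omega|i}$, and let $e$ record its states at the revision times. At every other stage, $e$ does at least as well as $x^i$. Thus

$$\sum_1^dp_{\omega|i}\sigma_i^e\le R_j\Big(\sum_1^dp_{\omega|i}\Big)+2D^2+D.$$

Since $R_j(\bar p_{\omega|(i-1)})\le\bar p_{\omega|(i-1)}\sigma_i^e$, it follows that

$$\sum_1^dR_j(\bar p_{\omega|(i-1)})-R_j\Big(\sum_1^dp_{\omega|i}\Big)\le3D^2+\max_e\sum_1^d(\bar p_{\omega|(i-1)}-p_{\omega|i})\sigma_i^e.$$

For each fixed plan and uniform $\omega$, the last sum is a martingale with increments at most $\frac12$ in absolute value. Its moment generating function at $\lambda$ is at most $\exp(\lambda^2d/8)$. The expected maximum is therefore at most $\sqrt{\frac12d\log W}$.

The left side is also at most $d$. Dividing by $d$ and using $\min\{1,3D^2/d\}\le D\sqrt{3/d}$ proves the lemma. ∎

By (15) and Lemma 5,

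$$c_n\le C_1\sqrt{n^{-1}\log(2n)}\,\sum_jj\,2^{-j/2}.$$

This completes the proof of Theorem 3. ∎

**4. Concluding remarks.** Our definition allows the strategy to depend on the horizon and on the order of past moves. Neither is needed. For an integer-valued measure $w$ of mass $t\le m$, put $\Psi_m(w)=-R(w)$ if $t=m$, and otherwise

$$\Psi_m(w)=\inf_\sigma\sup_\epsilon\{\epsilon\sigma+\Psi_m(w+\epsilon)\}.$$

Backward induction gives $\Psi_m(0)=mv_m$ and, for $1\le t<m$,

$$-R(w)\le\Psi_m(w)\le-R(w)+(m-t)v_{m-t}.$$

The upper bound uses superadditivity. The lower bound follows by averaging $\epsilon$ over $w/t$ and using concavity.

At stage $i\ge2$, let $m$ be the power of two with $m/2<i\le m$. Play within $2^{-i}$ of the infimum defining $\Psi_m((i-1)G_{i-1})$. By telescoping, the total regret after $n$ stages is at most

$$2+\sum_{2^j<n}2^jv_{2^j},$$

which is $o(n)$ in an approximable game.

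None of the conditions of Theorem 1 follows from the other two. The tree game violates only (B3).

For a game violating only (B2), let $M$ be uncountable, and let $N^*$ consist of the functions into $[0,1]$ that equal $1$ outside a countable set. Then $R=0$ and every finite set has $\rho=0$, while the set of all pure moves has $\rho=1$. This variant of Wald's game of naming the larger number is sequentially compact under pointwise convergence. So the sequential compactness assumed in [10] cannot replace closedness in Corollaries 1 and 2.

For a game violating only (B1), let $M$ be the disjoint union of sets $M_j$ of size $2^{j-1}$, $j\ge1$, and put

$$N^*=\Big\{\sigma\in[0,1]^M\ \Big|\ \sum_{\epsilon\in M_j}2^{-j(\epsilon\sigma)}\le1\text{ for all }j\Big\}.$$

This set is closed and convex, so (B2) holds. If $G$ is uniform on $M_j$, Jensen's inequality gives $R(G)\ge1-1/j$. For large $j$, assigning loss $j^{-1}\log_2(2k)$ to the sample points and $1$ to all others shows that $R(G_k)\le j^{-1}\log_2(2k)$. Hence $b_k=1$ for all $k$.

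To check (B3), merge two functions $\sigma,\sigma'$ by averaging $2^{-j(\epsilon\sigma)}$ and $2^{-j(\epsilon\sigma')}$ on each $M_j$. The corresponding loss function belongs to $N^*$. On $M_j$ it exceeds $\min\{\epsilon\sigma,\epsilon\sigma'\}$ by at most $\min\{1/j,|\epsilon\sigma-\epsilon\sigma'|\}$.

In a $(\gamma,\gamma/4)$-tree, choose for each leaf a response with $\Delta\le\gamma/3$. If the tree is deep enough, two of these responses differ by at most $\gamma/2$ on the finite set $\bigcup_{j\le2/\gamma}M_j$. Their merger has $\Delta\le5\gamma/6$ at both leaves, which is impossible.

Our proofs use the fact that player II's moves and the envelope come from the same set $N^*$. They do not cover competition with a smaller comparison class, which [16] allows. The best constant $c$ in (14) also remains undetermined.

## REFERENCES

[1] ABERNETHY, J., AGARWAL, A., BARTLETT, P. L. and RAKHLIN, A. (2009). A stochastic view of optimal regret through minimax duality. *Proc. 22nd Conf. Learning Theory.* arXiv:0903.5328.

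[2] ALON, N., HANNEKE, S., HOLZMAN, R. and MORAN, S. (2021). A theory of PAC learnability of partial concept classes. *Proc. 62nd IEEE Symp. Foundations of Computer Science.*

[3] BEN-DAVID, S., PÁL, D. and SHALEV-SHWARTZ, S. (2009). Agnostic online learning. *Proc. 22nd Conf. Learning Theory.*

[4] CHERNIKOV, A. and RAMSEY, N. (2016). On model-theoretic tree properties. *J. Math. Log.* **16** 1650009.

[5] DAGAN, Y., DASKALAKIS, C., FISHELSON, M. and GOLOWICH, N. (2024). From external to swap regret 2.0: an efficient reduction for large action spaces. *Proc. 56th ACM Symp. Theory of Computing.*

[6] DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

[7] DRUCKER, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* **5**, No. 3.

[8] DŽAMONJA, M. and SHELAH, S. (2004). On $\triangleleft^*$-maximality. *Ann. Pure Appl. Logic* **125** 119–158.

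[9] FRONGILLO, R., LUO, H., MEHTA, N. A. and SCHNEIDER, J. (2026). Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866.

[10] GILLILAND, D. C. (1969). Approximation to Bayes risk in sequences of non-finite games. *Ann. Math. Statist.* **40** 467–474.

[11] HANNAN, J. F. (1957). Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games* **3** 97–139.

[12] LITTLESTONE, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** 285–318.

[13] MILLIKEN, K. R. (1979). A Ramsey theorem for trees. *J. Combin. Theory Ser. A* **26** 215–237.

[14] PENG, B. and RUBINSTEIN, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *Proc. 56th ACM Symp. Theory of Computing.*

[15] RAKHLIN, A., SRIDHARAN, K. and TEWARI, A. (2015). Online learning via sequential complexities. *J. Mach. Learn. Res.* **16** 155–186.

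[16] RAMAN, V., SUBEDI, U. and TEWARI, A. (2025). A unified theory of supervised online learnability. *Proc. 36th Internat. Conf. Algorithmic Learning Theory.*

[17] ROBBINS, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 131–148. Univ. of California Press.

[18] SHALEV-SHWARTZ, S., SHAMIR, O., SREBRO, N. and SRIDHARAN, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* **11** 2635–2670.

[19] SHELAH, S. (1990). *Classification Theory and the Number of Non-Isomorphic Models*, 2nd ed. North-Holland, Amsterdam.
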